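\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\COP}{\operatorname{COP}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spn}{\operatorname{span}}

\title{\textbf{Exact semidefinite tests for the vacuum stability of bilinear scalar potentials:\\ a classification with applications}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We consider quartic scalar potentials that are quadratic forms in the invariant bilinears of a compact symmetry group. For every such group and every field content, we determine whether the vacuum stability of these potentials has an exact semidefinite test, and whether every stable one is a sum of squares. For Higgs doublets and real singlets the result covers all gauge-invariant quartic potentials: an exact test exists if and only if there are at most three multiplets, of which at most two are doublets. In particular, there is none for three doublets, or for two doublets and a complex singlet. As applications, we show that the copositive tensors of order $m\ge4$ and dimension $n\ge3$ do not form a spectrahedral shadow, and we find all symmetric cones whose copositive cone is one. We also determine the $\Z_N$ dark matter models with two doublets and a complex singlet in which every stable potential is a sum of squares.

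\section{Introduction}

Let $\mathcal C=(c_{i_1\cdots i_m})$ be a real symmetric tensor of order $m$ and dimension $n$. Write $\mathcal Cx^m=\sum c_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$ and $\mathcal Cx^{m-1}=\frac1m\nabla(\mathcal Cx^m)$. The tensor is \emph{copositive} if $\mathcal Cx^m\ge0$ on $\R^n_+$. A real number $\lambda$ is a \emph{Pareto Z-eigenvalue} of $\mathcal C$ if the system
\[
0\le x\perp(\lambda x-\mathcal Cx^{m-1})\ge0,\qquad x^\top x=1
\]
has a solution. This notion is due to Song and Qi \cite{SQ1}, and the sign convention is that of \cite{SZS}. Every solution satisfies $\lambda=\mathcal Cx^m$, and the system is the first-order condition for the maximum below. Hence the largest Pareto Z-eigenvalue is
\begin{equation}\label{eq:lmax}
\lambda_{\max}(\mathcal C)=\max\{\mathcal Cx^m:\ x\ge0,\ x^\top x=1\},
\end{equation}
and $\mathcal C$ is copositive exactly when $\lambda_{\max}(-\mathcal C)\le0$.

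Shao, Zhang and Song \cite{SZS} localize these eigenvalues by row sums. They also propose a row-sum test for copositivity (see Example 2), with the aim of checking the vacuum stability of a general scalar potential. Their example has two Higgs doublets and a complex singlet. Tests of this kind are meant to be sufficient only. This leads to the question studied here: for which field contents can a convex test of fixed size be both necessary and sufficient?

\begin{definition}
A \emph{scalar sector} is a finite-dimensional real Euclidean space $E$ with an orthogonal action of a compact group $G$. Write $E=W_1\oplus\cdots\oplus W_r$, where the $W_i$ are irreducible over $\R$, and call them the \emph{multiplets}. A \emph{potential} is a $G$-invariant quartic form on $E$. It is \emph{stable} if it is nonnegative. It is \emph{bilinear} if it is a quadratic form in the $G$-invariant quadratic forms. The cones of stable potentials and of stable bilinear potentials are denoted by $\mathcal P(E)$ and $\mathcal P_b(E)$.
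\end{definition}

\begin{definition}
A \emph{spectrahedral shadow} is an affine image of a set $\{Y\in\mathcal A:Y\succeq0\}$, where $\mathcal A$ is an affine space of real symmetric matrices. A set of potentials or tensors has an \emph{exact semidefinite test} if it is a spectrahedral shadow.
\end{definition}

Such a test is a linear matrix inequality in the couplings and in finitely many auxiliary variables. Diagonal dominance, second-order cone conditions, and sum-of-squares conditions with a fixed multiplier all have this form. Procedures that use resultants or case distinctions \cite{K2,IKM} are of a different nature, and our negative results do not concern them.

Several small cases are classical. Nonnegative ternary quartics are sums of squares \cite{Hil}. Copositive matrices of order at most four are sums of a positive semidefinite and a nonnegative matrix \cite{Dia}; copositivity was applied to scalar potentials by Kannike \cite{K1}. The two-doublet model is governed by a Lorentz cone \cite{Iva}, and quadratic forms on a Lorentz cone cut by a half-space were described by Sturm and Zhang \cite{StZ}. Analogues of Hilbert's theorem are also known for some finite groups \cite{GKR}. In the negative direction, the closest results are the following.

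\begin{theorem}\label{thm:known}
{\rm(1) (Scheiderer \cite{Sch})} For $n\ge4$, the cone of nonnegative quartic forms in $n$ variables is not a spectrahedral shadow.

{\rm(2) (Bodirsky, Kummer and Thom \cite{BKT})} For $n\ge5$, the cone of copositive $n\times n$ matrices is not a spectrahedral shadow.
\end{theorem}

These statements exclude four real singlets, or five multiplets. They leave undecided the three-doublet model, the field content of \cite{SZS}, and the copositive tensors of order four and dimension three that arise there.

We settle these cases, and classify all scalar sectors as far as bilinear potentials are concerned. The cone $\mathcal P_b(E)$ is a spectrahedral shadow exactly in the following situations:
\begin{itemize}
\item[(A)] $r\le4$, and the multiplets are pairwise inequivalent;
\item[(B)] $r\le3$, and exactly two of the multiplets are equivalent;
\item[(C)] $r=3$, and the multiplets are equivalent and one-dimensional.
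\end{itemize}
In these situations every stable bilinear potential is a sum of squares, apart from one quaternionic family. In all other sectors the full cone $\mathcal P(E)$ is not a spectrahedral shadow either.

The proof of the negative part starts from the reduction to sums of squares in \cite{GPT,Sch,Faw}, and from the reduction to fractional monomials in \cite{BKT}. The additional step is to concentrate a stable potential near a curve that is about to acquire an isolated point in the orthant. That degenerations of a curve can destroy uniform degree bounds for sums of squares is an idea found in \cite{Sch2}.

Section 2 proves the classification. Section 3 treats copositive cones, Pareto Z-eigenvalues, the tensor complementarity problem (TCP), and $\Z_N$ scalar dark matter. Section 4 lists what remains open.

We end with notation. The space of real symmetric $n\times n$ matrices is $\Sy^n$, and its positive semidefinite cone is $\Sy^n_+$. For a cone $\mathcal K$, $\COP(\mathcal K)$ is the cone of quadratic forms that are nonnegative on $\mathcal K$. For a vector space $U$ of real functions, $\Sigma(U)$ is the set of finite sums of squares of elements of $U$. Vectors in $\R^d_{>0}$ are multiplied entrywise, and $\xi^\alpha=\prod_i\xi_i^{\alpha_i}$. Spectrahedral shadows are preserved by affine images and preimages, finite intersections, closures and conic duals \cite{NP}. For the basic facts on semialgebraic functions we refer to \cite{BCR}.

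\section{Classification of scalar sectors}

The first two lemmas are known. We include proofs in the forms that we need.

\begin{lemma}[\cite{GPT,Sch,Faw}]\label{lem:fact}
Let $\mathcal S$ be a spectrahedral shadow in a finite-dimensional space of polynomials. Suppose that its members are nonnegative on a semialgebraic set $X$. Then there is a finite-dimensional space $U$ of semialgebraic functions on $X$ such that $f|_X\in\Sigma(U)$ for all $f\in\mathcal S$.
\end{lemma}

\begin{proof}
Write $\mathcal S=\pi(\{Y\in\mathcal A:Y\succeq0\})$ with $\pi$ affine. After restricting to the range of a feasible matrix of maximal rank, we may assume that $\mathcal A$ contains a positive definite matrix. For $\xi\in X$, the affine function $Y\mapsto\pi(Y)(\xi)$ is nonnegative on the feasible set. By strong duality there are $B(\xi)\succeq0$ and $b(\xi)\ge0$ with
\[
\pi(Y)(\xi)=\langle B(\xi),Y\rangle+b(\xi)\qquad\text{for all }Y\in\mathcal A.
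\]
By semialgebraic choice, $B$ and $b$ can be taken semialgebraic. For $Y\succeq0$ the right side equals $\|Y^{1/2}B(\xi)^{1/2}\|_F^2+b(\xi)$. Let $U$ be spanned by $\sqrt b$ and the entries of $B^{1/2}$.
\end{proof}

\begin{lemma}[\cite{StZ}]\label{lem:SZ}
Let $\ell_0,\dots,\ell_k$ be linear forms on $\R^n$. Put $J=\ell_0^2-\ell_1^2-\cdots-\ell_k^2$ and $L=\{\ell_0\ge0,\ J\ge0\}$, and let $e\in\R^n$. If $X\in\Sy^n_+$, $\langle J,X\rangle\ge0$ and $Xe\in L$, then $X$ is a finite sum of matrices $bb^\top$ with $b\in L$ and $e^\top b\ge0$.
\end{lemma}

\begin{proof}
The cone $L$ is convex, and $\{J\ge0\}=L\cup(-L)$. Put $a=Xe/\sqrt{e^\top Xe}$, or $a=0$ if $Xe=0$. Then $a\in L$, $e^\top a\ge0$, and $X-aa^\top$ is positive semidefinite and annihilates $e$. Write $X-aa^\top=\sum_{i=1}^py_iy_i^\top$, so that $e^\top y_i=0$. Every symmetric matrix is orthogonally similar to one with constant diagonal. Hence we may arrange that all $J(y_i)$ are equal. If they are nonnegative, we replace $y_i$ by $-y_i$ where necessary and are done.

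Otherwise put $a'=a/\sqrt p$. Then $J(a')+J(y_i)=\langle J,X\rangle/p\ge0$, so $J(a')>0$. For each $i$, choose $\theta\in(0,\pi/2)$ such that $b=a'\cos\theta+y_i\sin\theta$ has $J(b)=0$, and put $b'=a'\sin\theta-y_i\cos\theta$. Then
\[
bb^\top+b'b'^\top=a'a'^\top+y_iy_i^\top,\qquad J(b')\ge0,\qquad e^\top b\ge0,\qquad e^\top b'\ge0.
\]
If $-b$ or $-b'$ belonged to $L$, then so would $-y_i$ or $y_i$, contrary to $J(y_i)<0$. Thus $b,b'\in L$. Summing over $i$ finishes the proof.
\end{proof}

In a finite-dimensional function space, a finite sum of closed cones of nonnegative functions is closed. So Lemma \ref{lem:SZ} and duality give the following description. If $L=\{\ell_0\ge0,\ J\ge0\}$ is a Lorentz cone and $x$ is the coordinate on $\R_+$, then
\begin{equation}\label{eq:LR}
\COP(L\times\R_+)=\{Q+\mu J+x\ell:\ Q\succeq0,\ \mu\ge0,\ \ell\in L^*\}.
\end{equation}
In the same way, taking $e=0$, we get $\COP(L)=\{Q+\mu J:Q\succeq0,\ \mu\ge0\}$. Both cones are spectrahedral shadows.

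\begin{lemma}\label{lem:comp}
{\rm(1)} Let $F$ and $R$ be forms of the same degree, and let $Z$ be a closed cone on which $R\ge0$. If $F>0$ at every nonzero zero of $R$ in $Z$, then $F+MR>0$ on $Z\setminus\{0\}$ for all large $M$.

{\rm(2)} Let $h^{(N)}:X\to\R^k$ converge pointwise to a map $h$ whose components are linearly independent functions. If $B_N\succeq0$ and $(h^{(N)})^\top B_Nh^{(N)}\to f$ pointwise, then $f=h^\top Bh$ for some $B\succeq0$.
\end{lemma}

\begin{proof}
(1) On the compact set of unit vectors of $Z$ where $F\le0$, the form $R$ is bounded below by a positive number.

(2) Choose $k$ points at which the values of $h$ form an invertible matrix $H$. Let $H_N$ be the corresponding matrix for $h^{(N)}$. The matrices $H_N^\top B_NH_N$ are positive semidefinite with bounded diagonal, and $H_N\to H$. So $(B_N)$ is bounded, and any limit point serves as $B$.
\end{proof}

For integers $N\ge2$, define the decreasing sets
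\[
C_N=\{\xi\in\R^d_{>0}:\ \xi_d<1/N,\ \ \xi_i<\xi_{i+1}^N\ \text{for }i<d\}.
\]
The next lemma is a variant of the criterion of \cite{BKT}. We need it for families that are smaller than the cone of all nonnegative polynomials with a given support, and for functions defined only on part of the orthant.

\begin{lemma}\label{lem:mono}
Let $\Omega\subseteq\R^d_{>0}$ be a semialgebraic set containing some $C_N$. Let $U$ be a finite-dimensional space of semialgebraic functions on $\Omega$. Then there is a finite set $A\subset\Q^d_{\ge0}$ with the following property. If $f$ is a polynomial such that $\xi\mapsto f(\sigma^{-1}\xi)$ belongs to $\Sigma(U)$ for every $\sigma\in\R^d_{>0}$, then
\[
f\in\Sigma(\spn\{\xi^\alpha:\alpha\in A\})\qquad\text{on }\R^d_{>0}.
\]
\end{lemma}

\begin{proof}
Say that a statement holds \emph{eventually} if it holds on some $C_N$, and take limits along the sets $C_N$. If $\alpha,\beta\in\Q^d$ and $\beta$ is lexicographically larger than $\alpha$, then $\xi^\beta/\xi^\alpha\to0$. So a nonzero polynomial is asymptotic to its lexicographically lowest term, and eventually has constant sign. It follows that every semialgebraic set, or else its complement, contains some $C_N$. Therefore every semialgebraic function has a limit in $[-\infty,\infty]$.

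Suppose that $h\in U$ is not eventually zero. Then it eventually has a constant nonzero sign. It satisfies an equation $\sum_jp_jh^j=0$ with polynomials $p_j$ that are not all zero. The ratio of any two nonzero terms has a limit, and no term can dominate all the others. So one of these ratios has a finite nonzero limit. This gives
\[
h/\xi^\alpha\to c\qquad\text{for some }\alpha\in\Q^d,\ c\ne0 .
\]

Let $A'$ be the set of exponents that occur in this way. Functions with distinct exponents are linearly independent, so $A'$ is finite. For each $\alpha\in A'$ choose $h_\alpha\in U$ with $h_\alpha/\xi^\alpha\to1$. Subtracting a suitable multiple of $h_\alpha$ from a function of exponent $\alpha$ either raises its exponent or makes it eventually zero. Hence, on one fixed set $C_{N_0}$, every element of $U$ is a linear combination of the $h_\alpha$.

Choose $\sigma_N\in C_N$. For fixed $\xi\in\R^d_{>0}$ and fixed $N'$, we have $\sigma_N\xi\in C_{N'}$ when $N$ is large. Extend $h_\alpha$ by zero outside $\Omega$. Then
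\[
h^{(N)}_\alpha(\xi):=h_\alpha(\sigma_N\xi)/\sigma_N^\alpha\longrightarrow\xi^\alpha .
\]
The hypothesis for $\sigma=\sigma_N$ gives a matrix $B_N\succeq0$ with $f(\xi)=h^{(N)}(\xi)^\top B_Nh^{(N)}(\xi)$ whenever $\sigma_N\xi\in C_{N_0}$. By Lemma \ref{lem:comp}(2), $f=\sum_jg_j^2$ with $g_j\in\spn\{\xi^\alpha:\alpha\in A'\}$.

Let $a$ be the least exponent of $\xi_i$ that occurs in the $g_j$. The coefficient of $\xi_i^{2a}$ in $f$ is then a nonzero sum of squares, so $a\ge0$. Thus $A=A'\cap\Q^d_{\ge0}$ has the required property.
\end{proof}

The obstruction comes from the following lemma. It says that a uniform certificate on an interval also controls a point outside that interval.

\begin{lemma}\label{lem:curve}
Let $I$ be a bounded open interval with positive endpoints, and let $k\in\{1,2\}$. Let $u_\eps=(u_{1,\eps},\dots,u_{k,\eps})$ consist of polynomials in $(t,\eps)$ that are positive for $t\in I$ and $0\le\eps\le1$. Assume that
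\begin{itemize}
\item[\rm(i)] each $u_{i,0}$ has a simple zero at an endpoint $a_i$ of $I$, and $u_{j,0}(a_i)>0$ for $j\ne i$;
\item[\rm(ii)] all $u_{i,0}$ vanish at a point $c>0$.
\end{itemize}
Let $A\subset\Q_{\ge0}\times\Q^k_{\ge0}$ be finite, and let $p$ be a polynomial. If
\[
p\in\Sigma(\spn\{t^\gamma u_\eps^\alpha:(\gamma,\alpha)\in A\})\quad\text{on $I$, for every }\eps\in(0,1],
\]
then $p(c)\ge0$.
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the ring of finite real linear combinations of rational powers of $t$. Its elements are analytic on $(0,\infty)$.

We first show that the functions $u_0^\theta$, $\theta\in[0,1)^k$, are linearly independent over $\mathcal R$ on $I$. Suppose that $\sum_\theta g_\theta u_0^\theta=0$ with $g_\theta\in\mathcal R$. Grouping by $\theta_1$ gives $\sum_{\theta_1}G_{\theta_1}u_{1,0}^{\theta_1}=0$, where each $G_{\theta_1}$ is analytic on $I$ and near $a_1$. The order of a nonzero term at $a_1$ lies in $\theta_1+\Z$. These orders are distinct, so every $G_{\theta_1}$ vanishes. If $k=2$, the same argument at $a_2$ then shows that every $g_\theta$ vanishes.

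Now split each exponent $\alpha$ into its integer and fractional parts. This gives finite sets $\Gamma\subset\Q$ and $\Theta\subset[0,1)^k$, independent of $\eps$ and with $0\in\Theta$, such that
\[
p\in\Sigma(\spn\{t^\gamma u_\eps^\theta:\gamma\in\Gamma,\ \theta\in\Theta\}),\qquad0<\eps\le1 .
\]
As $\eps\to0$, these generators converge pointwise to linearly independent functions. By Lemma \ref{lem:comp}(2),
\[
p=\sum_j\Big(\sum_{\theta\in\Theta}g_{j,\theta}\,u_0^\theta\Big)^2\quad\text{on }I,\qquad g_{j,\theta}\in\mathcal R .
\]
Expand the squares. By the independence just proved, $p$ equals the sum of the terms whose exponent $\theta+\theta'$ is integral:
\[
p=\sum_jg_{j,0}^2+\sum_j\ \sum_{\theta+\theta'\in\{0,1\}^k\setminus\{0\}}g_{j,\theta}\,g_{j,\theta'}\,u_0^{\theta+\theta'} .
\]
Both sides belong to $\mathcal R$, so this identity holds on all of $(0,\infty)$. At $t=c$ the second sum vanishes by (ii). Hence $p(c)\ge0$.
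\end{proof}

Two choices of data will be used. Both satisfy (i) and (ii), and both have $p(c)<0$. The first has $k=2$:
\begin{equation}\label{eq:data1}
u=(t-1)(3-t),\quad v_\eps=(2-t)(3+\eps-t),\quad I=(1,2),\quad c=3,\quad p=5-t^2 .
\end{equation}
The second has $k=1$:
\begin{equation}\label{eq:data2}
w_\eps=(t-2)\big((t-1)^2+\eps\big),\quad I=(2,3),\quad c=1,\quad p=t^6-2 .
\end{equation}
For $\eps>0$ we have $\{u\ge0,\ v_\eps\ge0\}=[1,2]$ and $\{w_\eps\ge0\}=[2,\infty)$. At $\eps=0$, each of these sets gains the isolated point $c$.

\begin{theorem}\label{thm:neg}
Suppose that a scalar sector $E$ contains
\begin{itemize}
\item[\rm(I)] four multiplets, two of which are equivalent, or
\item[\rm(II)] three equivalent multiplets of real dimension at least two.
\end{itemize}
Then $\mathcal P_b(E)$ is not a spectrahedral shadow.
\end{theorem}

\begin{proof}
Suppose that it is, and let $U$ be the space of functions on $E$ given by Lemma \ref{lem:fact}. Denote the fields by $\phi_i\in W_i$. Identify equivalent multiplets by equivariant isometries. Their Gram entries $K_{ij}=\langle\phi_i,\phi_j\rangle$ are then invariant quadratic forms. Fields that are not mentioned below are set to zero.

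\medskip
{\bf Case I.} Let $W_1=W_2$. Put $x=|\phi_3|^2$ and $y=|\phi_4|^2$, so that $(K,x,y)\in\Sy^2_+\times\R^2_+$. For $q=q_0+q_1t+q_2t^2$ write $q[K]=q_0K_{11}+q_1K_{12}+q_2K_{22}$. With the data \eqref{eq:data1} and $0<\eps\le1$, put
\[
R=\det K+(x-u[K])^2+(y-v_\eps[K])^2,\qquad F=5K_{11}^2-K_{12}^2 .
\]
The form $R$ is nonnegative on $\Sy^2_+\times\R^2_+$. Consider one of its zeros in this cone. If $K_{11}=0$, then $K_{12}=0$ and $x=-K_{22}$, so the zero is the origin. If $K_{11}>0$, then $(K_{11},K_{12},K_{22})=K_{11}(1,t,t^2)$ with $u(t)\ge0$ and $v_\eps(t)\ge0$. Hence $t\in[1,2]$ and $F>0$. By Lemma \ref{lem:comp}(1), $Q_\eps=F+M_\eps R$ is a stable bilinear potential for a suitable $M_\eps$.

Choose unit vectors $e_i\in W_i$. For $\xi=(t,x,y)\in\Omega=\R^3_{>0}$, substitute
\[
(\phi_1,\phi_2,\phi_3,\phi_4)=(e_1,\ te_1,\ \sqrt x\,e_3,\ \sqrt y\,e_4).
\]
This turns $U$ into a space $U'$ of semialgebraic functions of $\xi$, and turns $Q_\eps$ into a polynomial $f_\eps(\xi)$. Rescaling $\phi_2,\phi_3,\phi_4$ separately preserves $\mathcal P_b(E)$. Therefore $f_\eps(\sigma^{-1}\xi)\in\Sigma(U')$ for every $\sigma\in\R^3_{>0}$.

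By Lemma \ref{lem:mono}, every $f_\eps$ lies in $\Sigma(\spn\{\xi^\alpha:\alpha\in A\})$, where $A$ does not depend on $\eps$. But
\[
f_\eps\big(t,u(t),v_\eps(t)\big)=5-t^2 .
\]
Lemma \ref{lem:curve} now gives $5-3^2\ge0$, a contradiction.

\medskip
{\bf Case II.} Let $W_1=W_2=W_3$, so that $K\in\Sy^3_+$. Define the closed cone
\[
Z=\{K\in\Sy^3:\ K_{11}\ge0,\ K_{33}\ge0,\ \text{the first two rows of $K$ are linearly dependent}\}.
\]
The form $\Delta=K_{11}K_{22}-K_{12}^2$ is nonnegative on $\Sy^3_+$, and its zeros there lie in $Z$. Extend the notation $q[K]$ to cubics by sending $t^3$ to $K_{23}$. With the data \eqref{eq:data2} and $0<\eps\le1$, put
\[
R=(K_{13}-K_{22})^2+(K_{33}-w_\eps[K])^2,\qquad F=K_{23}^2-2K_{11}^2 .
\]
At a nonzero zero of $R$ in $Z$, the vectors $(K_{11},K_{12},K_{22})$ and $(K_{12},K_{22},K_{23})$ are linearly dependent. If $K_{11}=0$, this forces $K_{12}=K_{22}=K_{13}=0$ and $K_{33}=K_{23}\neq0$, so $F>0$. If $K_{11}>0$, then
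\[
(K_{11},K_{12},K_{22},K_{23})=K_{11}(1,t,t^2,t^3),\qquad w_\eps(t)\ge0 .
\]
Thus $t\ge2$, and again $F>0$. Hence $Q_\eps=F+M_\eps R$ is positive on $Z\setminus\{0\}$ for a suitable $M_\eps$.

Choose orthonormal vectors $e,e'\in W_1$. Let $\Omega=\{\xi=(s,t,x)\in\R^3_{>0}:s^2\le x\}$, which contains $C_2$. Substitute
\[
(\phi_1,\phi_2,\phi_3)=\big(e,\ te,\ se+\sqrt{x-s^2}\,e'\big).
\]
This turns $U$ into a space $U'$ of semialgebraic functions on $\Omega$. The Gram matrix $K(\xi)$ has the entries
\[
(K_{11},K_{12},K_{22},K_{13},K_{23},K_{33})=(1,\,t,\,t^2,\,s,\,st,\,x).
\]
Use this formula to define $K(\xi)$ for all $\xi$, and put $f_\eps(\xi)=Q_\eps(K(\xi))$.

For $\sigma\in\R^3_{>0}$, let $D_\sigma$ denote entrywise multiplication by $K(\sigma)$. On the first two rows it acts by scaling rows and columns, so it preserves $Z$. Therefore $Q_\eps\circ D_\sigma^{-1}$ is positive on $Z\setminus\{0\}$. By Lemma \ref{lem:comp}(1), the form $Q_\eps\circ D_\sigma^{-1}+M\Delta$ is nonnegative on $\Sy^3_+$ for some $M$, and so it is a stable bilinear potential. Since $\Delta(K(\xi))=0$, our substitution turns it into $f_\eps(\sigma^{-1}\xi)$. This function therefore lies in $\Sigma(U')$.

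Lemma \ref{lem:mono} again supplies one finite set of exponents for all $f_\eps$. But
\[
f_\eps\big(t^2,t,w_\eps(t)\big)=t^6-2 .
\]
Lemma \ref{lem:curve} gives $1-2\ge0$, a contradiction.
\end{proof}

For a multiplet $W$, the algebra of equivariant endomorphisms is $\R$, $\mathbb C$ or $\mathbb H$. In the last case $W$ is called \emph{quaternionic}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $E$ be a scalar sector of an arbitrary compact group.
\begin{itemize}
\item[\rm(1)] $\mathcal P_b(E)$ is a spectrahedral shadow if and only if {\rm(A)}, {\rm(B)} or {\rm(C)} holds.
\item[\rm(2)] Every element of $\mathcal P_b(E)$ is a sum of squares of quadratic forms if and only if {\rm(A)} holds, or {\rm(C)} holds, or {\rm(B)} holds and the repeated multiplet is not a quaternionic one of real dimension greater than four.
\item[\rm(3)] If none of {\rm(A)}, {\rm(B)}, {\rm(C)} holds, then $\mathcal P(E)$ is not a spectrahedral shadow.
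\end{itemize}
\end{theorem}

\begin{proof}
The bilinear potentials that are sums of squares form a closed spectrahedral shadow. So the property in (2) implies the property in (1). Also, $\mathcal P_b(E)$ is a linear section of $\mathcal P(E)$, so (3) follows from (1). We distinguish three cases.

\medskip
{\bf Case I.} The multiplets are pairwise inequivalent. By Schur's lemma, the invariant quadratic forms are spanned by the $|\phi_i|^2$. So $\mathcal P_b(E)$ is the cone of copositive $r\times r$ matrices. For $r\ge5$, apply Theorem \ref{thm:known}(2). For $r\le4$, Diananda's theorem \cite{Dia} writes each stable bilinear potential as a positive semidefinite form in the $|\phi_i|^2$ plus a nonnegative combination of the products $|\phi_i|^2|\phi_j|^2$. This is a sum of squares.

\medskip
{\bf Case II.} Some multiplet is repeated, and (B) fails. If $r\ge4$, apply Theorem \ref{thm:neg}(I). Otherwise $E$ consists of three equivalent multiplets. If their dimension is at least two, apply Theorem \ref{thm:neg}(II). If it is one, then (C) holds, and Hilbert's theorem on ternary quartics \cite{Hil} applies.

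\medskip
{\bf Case III.} (B) holds, with $W_1=W_2=W$. We treat $r=3$ and put $x=|\phi_3|^2$; for $r=2$, omit $x$. Let $\nu\in\{1,2,4\}$ be the dimension of the endomorphism algebra of $W$. It has a basis $I_1=\mathrm{id},I_2,\dots,I_\nu$, where $I_2,\dots,I_\nu$ are skew-symmetric, orthogonal and pairwise anticommuting, and $I_4=I_2I_3$ if $\nu=4$. The invariant quadratic forms are spanned by $x$ and
\[
\ell_0=|\phi_1|^2+|\phi_2|^2,\qquad \ell_j=2\langle\phi_1,I_j\phi_2\rangle\ \ (1\le j\le\nu),\qquad \ell_{\nu+1}=|\phi_1|^2-|\phi_2|^2 .
\]
Let $L$ be the Lorentz cone in the coordinates $\ell_0,\dots,\ell_{\nu+1}$. Its quadratic form becomes
\[
J=4\Big(|\phi_1|^2|\phi_2|^2-\sum_{j=1}^\nu\langle\phi_1,I_j\phi_2\rangle^2\Big).
\]
The vectors $I_j\phi_2$ are orthogonal and have length $|\phi_2|$. Decomposing $\phi_1$ along them shows that the invariants range over $L\times\R_+$ if $\dim W>\nu$, and over $\partial L\times\R_+$ if $\dim W=\nu$. In \eqref{eq:LR}, the terms $Q$ and $x\ell$ are sums of squares in the fields, because $x$ and $\ell$ are nonnegative quadratic forms in the fields.

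Suppose that $\dim W=\nu$, so that $J$ vanishes identically in the fields. Let $V\in\mathcal P_b(E)$ and $\eta>0$. By Lemma \ref{lem:comp}(1), $V+\eta(\ell_0+x)^2+MJ$ belongs to $\COP(L\times\R_+)$ for large $M$. By \eqref{eq:LR}, $V+\eta(\ell_0+x)^2$ is a sum of squares in the fields. Letting $\eta\to0$ shows that $V$ is one too.

Suppose that $\dim W>\nu$. Then $\mathcal P_b(E)$ is the spectrahedral shadow \eqref{eq:LR}. It consists of sums of squares exactly when the nonzero form $J$ is a sum of squares. For $\nu=1,2$ this is Lagrange's identity over $\R$ or $\mathbb C$.

For $\nu=4$ it fails; compare \cite{GT}. Indeed, let $h^2$ be a summand in a sum-of-squares decomposition of $J$. The quadratic form $h$ vanishes when $\phi_1=0$ or $\phi_2=0$, so $h=\langle\phi_1,B\phi_2\rangle$ for some matrix $B$. It also vanishes when $\phi_2=I_j\phi_1$, so every $BI_j$ is skew-symmetric. Thus $B$ is skew-symmetric and anticommutes with $I_2$, $I_3$ and $I_4$. Since it anticommutes with $I_2$ and $I_3$, it also commutes with $I_4=I_2I_3$. Hence $B=0$ for every summand, which contradicts $J\ne0$.
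\end{proof}

\begin{corollary}\label{cor:higgs}
Let $G=SU(2)\times U(1)$ act on $n_D$ Higgs doublets of the same nonzero hypercharge and on $n_S$ real gauge singlets. For the general gauge-invariant quartic potential, the following are equivalent:
\begin{itemize}
\item[\rm(1)] stability has an exact semidefinite test;
\item[\rm(2)] every stable potential is a sum of squares;
\item[\rm(3)] $n_D\le2$ and $n_D+n_S\le3$.
\end{itemize}
\end{corollary}

\begin{proof}
The group acts on each doublet as $U(2)$. By the first fundamental theorem of invariant theory \cite{Weyl}, the invariants are generated by the products $H_i^\dagger H_j$ and the singlets. So every potential is bilinear. A doublet has real dimension four and endomorphism algebra $\mathbb C$. There are only two equivalence classes of multiplets, so (A), (B) and (C) together amount to (3). Apply Theorem \ref{thm:main}.
\end{proof}

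\noindent{\bf Example 1} Let $\Z_2\times\Z_2$ act on $\R^4$ by changing the signs of the last two coordinates. All potentials are bilinear, and Theorem \ref{thm:neg}(I) applies. Thus the nonnegative quartics of the form
\[
p(x_1,x_2)+x_3^2\,q_1(x_1,x_2)+x_4^2\,q_2(x_1,x_2)+ax_3^4+bx_3^2x_4^2+cx_4^4
\]
do not form a spectrahedral shadow. This is a $14$-dimensional section of the $35$-dimensional cone of nonnegative quaternary quartics, so it sharpens Theorem \ref{thm:known}(1).

\section{Applications}

\subsection{Copositive tensors and copositivity over symmetric cones}

\begin{theorem}\label{thm:tensor}
For $m\ge4$ and $n\ge3$, the cone of copositive symmetric tensors of order $m$ and dimension $n$ is not a spectrahedral shadow.
\end{theorem}

\begin{proof}
The data \eqref{eq:data1} satisfy $u+v_\eps=3+2\eps-(1+\eps)t$. For $0<\eps\le1$, define
\[
T=\frac{(3+2\eps)x_3-x_1-x_2}{1+\eps},\qquad g=x_1x_3-(T-x_3)(3x_3-T),\qquad F=x_3^2(5x_3^2-T^2).
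\]
If $x_3=0$, then $g=T^2$, which is positive at every nonzero nonnegative point. If $x_3=1$ and $g=0$, then $x_1=u(T)$ and $x_2=v_\eps(T)$. In $\R^3_+$ this forces $T\in[1,2]$, so $F>0$. By Lemma \ref{lem:comp}(1), the form $x_3^{m-4}(F+M_\eps g^2)$ is copositive for a suitable $M_\eps$. It remains copositive when $x_1$ and $x_2$ are multiplied by positive numbers.

Let $f_\eps(x_1,x_2)$ be its value at $(x_1,x_2,1,0,\dots,0)$. Suppose that the cone is a spectrahedral shadow. Lemmas \ref{lem:fact} and \ref{lem:mono} then give one finite set $A\subset\Q^2_{\ge0}$ with $f_\eps\in\Sigma(\spn\{x^\alpha:\alpha\in A\})$ for all $\eps$. Since $f_\eps(u(t),v_\eps(t))=5-t^2$, this contradicts Lemma \ref{lem:curve}.
\end{proof}

A symmetric cone is the cone of squares of a Euclidean Jordan algebra \cite{FK}. In the next theorem, the positive cases and the case of rank at least five follow directly from \cite{Dia,StZ,BKT}. The contribution lies in ranks three and four.

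\begin{theorem}\label{thm:sym}
For a symmetric cone $\mathcal K$, the cone $\COP(\mathcal K)$ is a spectrahedral shadow if and only if $\mathcal K$ is linearly isomorphic to $\R^n_+$ with $n\le4$, to a Lorentz cone $L$, or to $L\times\R_+$.
\end{theorem}

\begin{proof}
The listed cones are covered by \cite{Dia} and \eqref{eq:LR}. For any other cone, the classification in \cite{FK} shows that the algebra has rank at least five, or has a simple factor of rank at least three, or has rank four and a simple factor of rank two. Accordingly it contains $\R^5$, $\Sy^3$ or $\Sy^2\times\R^2$ as a subalgebra.

Let $\mathcal K'\subseteq\mathcal K$ be the cone of that subalgebra. Both cones are self-dual, so the orthogonal projection onto the subalgebra maps $\mathcal K$ onto $\mathcal K'$. Thus $\COP(\mathcal K')$ is a linear section of $\COP(\mathcal K)$.

For $\mathcal K'=\R^5_+$, apply Theorem \ref{thm:known}(2). The cone $\COP(\Sy^3_+)$ is $\mathcal P_b(E)$ for three copies of $\R^3$ under $O(3)$. The cone $\COP(\Sy^2_+\times\R^2_+)$ is $\mathcal P_b(E)$ for $\R^2\oplus\R^2\oplus\R\oplus\R$ under $O(2)\times\Z_2\times\Z_2$. Theorem \ref{thm:neg} applies to both.
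\end{proof}

\subsection{Pareto Z-eigenvalues and the TCP}

The problem TCP$(p,\mathcal C)$ asks for $x$ with $0\le x\perp(p+\mathcal Cx^{m-1})\ge0$. For symmetric $\mathcal C$, it has a unique solution for every $p\ge0$ if and only if $\mathcal Cx^m>0$ on $\R^n_+\setminus\{0\}$ \cite{SQ2}.

\begin{corollary}
For symmetric tensors of order $m\ge4$ and dimension $n\ge3$, neither of the following sets is a spectrahedral shadow:
\begin{itemize}
\item[\rm(1)] the epigraph $\{(\mathcal C,\lambda):\lambda_{\max}(\mathcal C)\le\lambda\}$ of the largest Pareto Z-eigenvalue;
\item[\rm(2)] the set of $\mathcal C$ such that {\rm TCP}$(p,\mathcal C)$ has a unique solution for every $p\ge0$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:lmax}, the section $\lambda=0$ of the first set is the negative of the copositive cone. The closure of the second set is the copositive cone. Apply Theorem \ref{thm:tensor}.
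\end{proof}

So, already for $(m,n)=(4,3)$, every localization bound for $\lambda_{\max}$ whose epigraph is a spectrahedral shadow is strict for some tensor.

\subsection{Vacuum stability of $\Z_N$ scalar dark matter}

Consider two Higgs doublets $H_1,H_2$ and a complex gauge singlet $S$. By Corollary \ref{cor:higgs}, the general potential of these fields has no exact semidefinite test. The dark matter models of \cite{BKPR} impose the additional symmetry
\begin{equation}\label{eq:ZN}
(H_1,H_2,S)\mapsto(H_1,\omega H_2,\zeta S),\qquad\omega^N=\zeta^N=1 .
\end{equation}
Their potentials need not be bilinear for the enlarged group, so they require a separate argument. Put
\[
x=(|H_1|^2,|H_2|^2,|S|^2)^\top,\qquad z=H_1^\dagger H_2,\qquad w=S^2 .
\]
These quantities take all values with $x\ge0$, $|z|^2\le x_1x_2$ and $|w|=x_3$. Every gauge-invariant quartic is a real quadratic form in $x$ and the real and imaginary parts of $z$ and $w$.

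The $\Z_3$ model of \cite{K2,SZS} has $\omega=\zeta=e^{2\pi i/3}$. After a change of the phase of $S$, its potential is
\begin{equation}\label{eq:Z3}
V=x^\top\Lambda x+\lambda_4|z|^2+\kappa\re(zw),\qquad\Lambda\in\Sy^3,\quad\lambda_4,\kappa\in\R .
\end{equation}
Kannike \cite{K2} gave stability conditions for it by examining stationary points. The next theorem expresses stability as a single linear matrix inequality.

\begin{theorem}\label{thm:Z3}
The potential \eqref{eq:Z3} is stable if and only if there are $P\in\Sy^3_+$, $a,b\in\Sy^2_+$ and $\mu\ge0$ such that
\begin{equation}\label{eq:cert}
\begin{aligned}
V={}&x^\top Px+\mu(x_1x_2-|z|^2)+\big(a_{11}|z|^2+2a_{12}\re(zw)+a_{22}x_3^2\big)\\
&+\big(b_{11}x_1x_3+2b_{12}\re(zw)+b_{22}x_2x_3\big).
\end{aligned}
\end{equation}
In that case $V$ is a sum of squares.
\end{theorem}

\begin{proof}
We have $x_1x_2-|z|^2=|\det(H_1,H_2)|^2$. The last two brackets in \eqref{eq:cert} are sums of terms $|\alpha z+\alpha'\bar w|^2$ and $|\alpha\bar SH_1+\alpha'SH_2|^2$ with real $\alpha,\alpha'$. So the right side is a sum of squares.

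The right sides of \eqref{eq:cert} form a closed convex cone. By duality, it suffices to show that every linear functional that is nonnegative on this cone is a sum of point evaluations. Let $X_{ij}$, $\gamma$ and $\beta$ be the values of such a functional on $x_ix_j$, $|z|^2$ and $\re(zw)$. Then
\[
X\succeq0,\qquad\gamma\le X_{12},\qquad
\begin{pmatrix}\gamma&\beta\\ \beta&X_{33}\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}X_{13}&\beta\\ \beta&X_{23}\end{pmatrix}\succeq0 .
\]
Put $\tau=\beta/X_{33}$, or $\tau=0$ if $X_{33}=0$. Then
\[
\beta=\tau X_{33},\qquad\tau^2X_{33}\le\gamma\le X_{12},\qquad X_{13}X_{23}\ge\tau^2X_{33}^2 .
\]
So Lemma \ref{lem:SZ} applies with $(\ell_0,\ell_1,\ell_2)=(x_1+x_2,\ x_1-x_2,\ 2\tau x_3)$ and $e=(0,0,1)^\top$. It writes $X$ as a finite sum $\sum xx^\top$ over vectors $x\ge0$ with $x_1x_2\ge\tau^2x_3^2$. To each of them attach the admissible values
\[
w=x_3,\qquad z=\tau x_3+i\theta\sqrt{x_1x_2-\tau^2x_3^2},
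\]
with one common $\theta\in[0,1]$. Then
\[
\sum\re(zw)=\beta,\qquad\sum|z|^2=\tau^2X_{33}+\theta^2(X_{12}-\tau^2X_{33}).
\]
The last expression equals $\gamma$ for a suitable $\theta$.
\end{proof}

\begin{theorem}\label{thm:ZN}
In the model with symmetry \eqref{eq:ZN}, every stable potential is a sum of squares if and only if $\zeta^2\ne1$ and $(\omega,\zeta^2)\ne(-1,-1)$. If $\zeta^2=1$, then stability has no exact semidefinite test.
\end{theorem}

\begin{proof}
The symmetry multiplies $z$ by $\omega$ and $w$ by $\zeta^2$.

\medskip
{\bf Case I.} $\zeta^2=1$. Then $\re S$ and $\im S$ are equivalent multiplets, and there are four multiplets in all. Theorem \ref{thm:main} gives both negative statements.

\medskip
{\bf Case II.} $\zeta^2\ne1$ and $(\omega,\zeta^2)\ne(-1,-1)$. The monomials $wx_i$ are not invariant. Suppose that $zw$ or $z\bar w$ is invariant. Then $\omega=\zeta^{\mp2}\ne\pm1$. So the other of these two monomials is not invariant, and neither are $zx_i$, $z^2$ and $w^2$. After conjugating $S$ if necessary and changing its phase, the potential has the form \eqref{eq:Z3}. Theorem \ref{thm:Z3} applies.

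If neither $zw$ nor $z\bar w$ is invariant, then the phase of $S$ enters only through a term
\[
\re(\kappa w^2)=-|\kappa|x_3^2+2\big(\re(\sqrt\kappa\,w)\big)^2,\qquad\kappa\in\mathbb C .
\]
The square vanishes for a suitable phase of $S$. So removing it from a stable potential leaves a stable quadratic form in $x$, $\re z$ and $\im z$. This is a bilinear potential for $U(2)\times U(1)$, where the second factor rotates $S$. That sector satisfies (B), and Theorem \ref{thm:main}(2) applies.

\medskip
{\bf Case III.} $\omega=\zeta^2=-1$. The quartics
\[
R=|z-\re w-2i\im w|^2+(x_1x_2-|z|^2)+|SH_1-\bar SH_2|^2,\qquad F=x_1(x_1-x_2)
\]
are invariant. Let $Z$ be the zero set of $R$. At a point of $Z$ with $S\ne0$ we have $x_1=x_2$, so $F=0$. At a point of $Z$ with $S=0$ we have $x_1x_2=0$, so $F=x_1^2$. By Lemma \ref{lem:comp}(1), for every $\eta>0$ the potential $F+\eta(x_1+x_2+x_3)^2+MR$ is stable when $M$ is large.

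Suppose that all these potentials are sums of squares. Restrict them to $Z$ and let $\eta\to0$. Lemma \ref{lem:comp}(2) gives quadratic forms $h_j$ with $F=\sum_jh_j^2$ on $Z$. Let $h$ be one of them. It vanishes on $Z\cap\{S\ne0\}$. So does its average over the group generated by \eqref{eq:ZN}, which has the form
\[
h'(H_1)+h''(H_2)+c|S|^2,\qquad h'(H)=h(H,0,0),\quad h''(H)=h(0,H,0).
\]
For every unit doublet $H$, the points $(H,H,1)$ and $(H,iH,\frac{1+i}2)$ lie in $Z$. Hence
\[
h'(H)+h''(H)=-c,\qquad h'(H)+h''(iH)=-c/2 .
\]
Thus $h''(iH)-h''(H)=c/2$. Adding this identity for $H$ and for $iH$ gives $c=0$, so $h'(H)=-h''(H)$. The points $(H,0,0)$ and $(0,H,0)$ lie in $Z$, and it follows that $F$ takes the same value at both. But these values are $1$ and $0$, a contradiction.
\end{proof}

\noindent{\bf Example 2} Theorem 3.1 of \cite{SZS} asserts that a symmetric tensor with positive diagonal is copositive if
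\[
c_{i\cdots i}+(m-1)^{-(m-1)/2}\,r_i^+-r_i^-\ge0\qquad\text{for all }i.
\]
Here $r_i^+$ and $r_i^-$ are the sums of the positive and negative parts of the off-diagonal entries in row $i$. This condition is not sufficient as stated. Consider
\[
\mathcal Ch^4=h_1^4+h_2^4+h_3^4-4h_1^2h_2^2+12(h_1^2+h_2^2)h_3^2 ,
\]
which is \eqref{eq:Z3} with $x_i=h_i^2$ and $\lambda_4=\kappa=0$. The first two rows give $1+6/\sqrt{27}-2>0$, and the third row has no negative entry. Yet the form equals $-2$ at $(1,1,0)$. For the $\Z_3$ model, Theorem \ref{thm:Z3} provides an exact replacement.

\section{Conclusion}

For bilinear potentials of any compact group, Theorem \ref{thm:main} decides whether vacuum stability has an exact semidefinite test, and whether sums of squares provide one. For doublets and singlets this settles the general quartic potential. The same obstruction rules out exact semidefinite tests for copositive tensors of order at least four and dimension at least three, and it completes the classification for symmetric cones.

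Three questions are not answered here. The first concerns potentials that are not bilinear in sectors satisfying (A) or (B), beyond those treated in Section 3.3. The second is whether the model with $\omega=\zeta^2=-1$ has an exact semidefinite test, given that sums of squares do not suffice. The third is whether the copositive tensors of order three and dimension three or four form a spectrahedral shadow.

\end{document}
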